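\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\alg}{\textsf{RELAY}}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\g}{\mathfrak g}
\newcommand{\n}{\mathfrak n}
\newcommand{\h}{\mathfrak h}
\newcommand{\f}{\mathfrak f}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\law}{law}

\title{Provable Limits of Multi-hop Calibration Transfer between Low-cost Sensors:\\ A Classification by Lie Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a minimax theory for calibrating a sensor through other uncalibrated sensors. A target is joined to a calibrated source by $K$ independent routes of $L$ noisy sensor-to-sensor transfers, and all sensors are known to be nearly identical. The effective-resistance (Cram\'er--Rao) bound suggests that $K\asymp L$ routes suffice. We show that this holds only if the transfer maps commute, and we classify all Lie groups of transfer maps. Nilpotent groups of class $s$ need $\Theta(L^s)$ routes. All other solvable groups need $\exp((s/2+o(1))\log^2L/\log\log L)$ routes, where $s$ is the class of the last term of the lower central series. Ordinary gain-and-offset calibration is of this kind, with $s=1$. Non-solvable groups, such as the 2D-to-2D linear maps used for two-electrode gas sensors, need at least $\exp(L^{c/\log\log L})$ routes. The upper bounds are attained by a bias-corrected series estimator called \alg.
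\end{abstract}

\section{Introduction}

A dense network of low-cost air-quality sensors is affordable only if most of its sensors never have to visit a reference instrument. Chaurasia et al.~\cite{respire} found that a model calibrated on one CO sensor can be reused on another, after a 2D-to-2D linear map between their electrode potentials is learnt from side-by-side readings. This step needs no ground truth, and they propose it as a way to build large networks.

However, in a large network most sensors never meet a calibrated one either, so transfers have to be composed. Errors accumulate along a route, and the natural remedy is to use many routes. With noise variance $\sigma^2$ per hop, $K$ parallel routes of $L$ hops have effective resistance $\sigma^2L/K$. This is the order of the variance in the linearized problem, and it suggests that redundancy only has to grow in proportion to distance. This work determines how much redundancy is really needed.

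\mypar{Our Contributions} Let $K^*(L)$ be the number of routes needed to calibrate the target ten times more accurately than its manufacturing tolerance. Theorem~\ref{thm:main} shows that its growth is decided by the Lie algebra of the transfer maps.
\begin{enumerate}
\item $K^*$ is linear in $L$ exactly for abelian algebras, polynomially bounded exactly for nilpotent algebras, and quasi-polynomially bounded exactly for solvable algebras.
\item For every nilpotent algebra we find $K^*$ up to a constant factor. For every other solvable algebra we find $\log K^*$ with its leading constant.
\item For non-solvable algebras and tolerance $\eps$, we show that $\log\log K^*$ lies between constant multiples of $\log L/\log(\eps^{-1}\log L)$ and $\log L/\log\eps^{-1}$. These have the same order when $\eps=1/\log L$. For fixed $\eps$ a gap remains.
\end{enumerate}

\mypar{Key Takeaways} Section~\ref{sec:families} draws the following conclusions.
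\begin{enumerate}
\item Gains alone and offsets alone are cheap to pass on. Passing on both needs superpolynomially many routes.
\item With $K$ routes, a 2D-to-2D calibration can be guaranteed over only $(\log K)^{O(\log\log\log K)}$ hops.
\item A better one-hop regression cannot repair this. The lower bounds hold with unbiased one-hop estimates, a known noise level, no outliers, no drift and any fixed small tolerance.
\end{enumerate}

\section{Related Work}

Multi-hop calibration of gas sensors was studied by Hasenfratz et al.~\cite{hst}. Saukh et al.~\cite{sht} traced its error accumulation to regression dilution and proposed geometric mean regression, and Maag et al.~\cite{scan} treated sensor arrays. See \cite{survey} for a survey. These methods address the bias of a single hop. The obstruction found here remains after that bias is removed.

Estimation from relative measurements is also known as group synchronization. For additive offsets the optimal variance is an effective resistance \cite{bh}. Boumal et al.~\cite{bsab} proved Cram\'er--Rao bounds of the same form for rotations. Gao and Zhang~\cite{gz} found the exact minimax risk on Erd\H{o}s--R\'enyi graphs, and McRae and Boumal~\cite{mb} give guarantees in terms of the spectral gap. Holmes et al.~\cite{fast} give an algorithm for general matrix Lie groups. The closest work to ours is that of Abbe et al.~\cite{abbe}, who average unbiased products along paths in a grid. On parallel routes that method uses $e^{O(L)}$ routes. We are not aware of earlier rates that depend on nilpotency or solvability. The resistance bound can fail here because each route brings its own nuisance parameters, as in the examples of Neyman and Scott~\cite{ns}.

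Several of our tools come from other areas. Estimating a polynomial approximation without bias is a standard approach to functional estimation \cite{lns,cl}, and removing bias with imaginary noise is due to Stefanski~\cite{stef}. Computing with commutators goes back to Barrington~\cite{barr} and Ben-Or and Cleve~\cite{boc}. The division into nilpotent, solvable and non-solvable groups is familiar for programs over finite groups \cite{bst}, and successive correction by commutators is used in the Solovay--Kitaev algorithm \cite{dn}. Hiding a secret from noisy observation by splitting it into shares comes from side-channel cryptography \cite{chari,df,mv}. The new constraint in our problem is that every partial product must stay near the identity. The $\log\log L$ terms in our bounds come from this constraint.

\section{Sensor Model and Problem Setting}

\mypar{Transfer Maps} Let $\g\neq0$ be a Lie algebra of real $d\times d$ matrices with the Frobenius norm $|\cdot|$. Affine maps are written in homogeneous coordinates. Only elements near the identity occur, so we may take the group $G$ to be the simply connected one. Let $\rho(g)$ be the left-invariant Riemannian distance from $g$ to the identity. Then
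\[
\rho(gg')\le\rho(g)+\rho(g'),\qquad \rho(g^{-1})=\rho(g),\qquad \rho(e^x)\le|x|.
\]
Fix $\eps_0\le 6^{-6}$ so small that $\exp$ is a diffeomorphism near $\{|x|\le4\eps_0\}$ and $|\log g|\le2\rho(g)$ whenever $\rho(g)\le2\eps_0$. The \emph{tolerance} is a number $0<\eps\le\eps_0$.

\mypar{Routes} A route consists of sensors $0,\dots,L$. The unknown map $g_i\in G$ converts the readings of sensor $i$ into those of the calibrated sensor $0$. We assume $g_0=1$ and $\rho(g_i)\le\eps$. Hop $i$ reports
\[
Y_i=x_i+\sigma W_i,\qquad x_i=\log(g_{i-1}^{-1}g_i),
\]
where the $W_i$ are independent standard Gaussians in $\g$ and $\sigma>0$ is known. We call $x=(x_1,\dots,x_L)$ a \emph{word} and the $x_i$ its \emph{letters}. Let $\cA\subset\g^L$ be the set of words arising in this way, and put $h(x)=e^{x_1}\cdots e^{x_L}$. For $x\in\cA$, the product over any interval of hops has a logarithm of norm at most $4\eps$.

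\mypar{Problem Statement} We observe $K$ routes with independent noise. Their words are arbitrary elements of $\cA$ with a common product $h$, which is the calibration of the target. Define
\[
K^*(L)=\min\Big\{K:\ \inf_{\hat\theta}\ \sup\ \E|\hat\theta-\log h|\le\eps/10\Big\},
\]
where the supremum is over all such collections of words and estimators may be randomized.

\mypar{Lie-theoretic Background} Write $\g^1=\g$, $\g^{j+1}=[\g,\g^j]$ and $\n=\bigcap_j\g^j$. The algebra is nilpotent of \emph{class} $s$ if $\g^s\ne0=\g^{s+1}$. For group elements, $[g,g']=gg'g^{-1}g'^{-1}$. We use the following standard facts \cite{bour,var}.
\begin{enumerate}
\item[(F1)] In a nilpotent algebra of class $s$, the product $y_1\odot\dots\odot y_m=\log(e^{y_1}\cdots e^{y_m})$ is a polynomial of degree at most $s$, with coefficients bounded independently of $m$. The logarithm of a nested commutator of $j$ group elements equals the nested bracket of their logarithms, modulo term $j+1$ of the lower central series.
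\item[(F2)] If $\g$ is solvable, all elements of $[\g,\g]$ are $\ad$-nilpotent, so $\n$ is nilpotent. The subgroup $\exp\n$ is closed and normal, and it and its quotient are simply connected. For a regular element $X$ there is an $\ad X$-invariant splitting $\g=\h\oplus V$, where $\h$ is a nilpotent subalgebra, $[\h,V]\subset V$ and $\ad X$ is invertible on $V$.
\item[(F3)] A non-solvable algebra contains a copy of $\mathfrak{sl}_2(\R)$ or $\mathfrak{so}_3$. Each has a basis $X_1,X_2,X_3$ in which the bracket of any two vectors is a non-zero multiple of the third.
\end{enumerate}
In (F2), $V$ generates $\n$. Indeed $V=(\ad X)^jV\subset\g^{j+1}$ for all $j$, while the subalgebra generated by $V$ is an ideal with nilpotent quotient.

\section{\alg: t\textsf{R}uncat\textsf{E}d \textsf{L}ie-\textsf{A}lgebraic pol\textsf{Y}nomials}

\alg\ rests on two observations. Averaging over routes reduces variance but not bias, so each route must give a nearly unbiased estimate. Also, on $\cA$ the product of $L$ transfers can be approximated using degree far below $L$, which makes its bias cheaper to remove.

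\mypar{Estimation Algorithm} The method uses a smooth chart $\Theta$ on $\{\rho\le\eps_0\}$ and an entire function $F$ on $\g_\C^L$, called the \emph{surrogate}, which approximates $\Theta(h(x))$ on $\cA$.
\begin{enumerate}
\item For each route, draw a standard Gaussian $W'\in\g^L$ and compute $F(Y+\mathrm i\sigma W')$.
\item Average these values over the routes.
\item Find $\hat h$ with $\rho(\hat h)\le\eps$ whose $\Theta(\hat h)$ is nearest to the average, and return $\log\hat h$.
\end{enumerate}
With $Z=W+\mathrm iW'$, the quality of a surrogate is measured by
\[
\beta=\sup_{x\in\cA}|F(x)-\Theta(h(x))|,\qquad S=\sup_{x\in\cA}\E|F(x+\sigma Z)|^2 .
\]

\mypar{Masks} The lower bounds use random words that hide their own product. Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The \emph{leak} of a channel $t\mapsto Q_t$ is $\sup_{t,t'}H^2(Q_t,Q_{t'})$. A \emph{mask} assigns to each message a random word of a fixed length. Its leak is that of the channel from the message to the noisy word. Its \emph{radius} is the largest possible norm of a letter or $\rho$-value of a partial product. A \emph{hard mask} has length at most $L$, radius at most $\eps$, messages $\pm1$, and product exactly $\exp(\pm\eps U/2)$ for a fixed unit vector $U$.

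\subsection{Redundancy Analysis}

Put $\Lambda=\log^2L/\log\log L$. Constants depend on $\g$ and $\sigma$, and in the nilpotent and solvable cases also on $\eps$.

\begin{theorem}\label{thm:main}
Fix $\g$, $\sigma>0$ and $\eps\le\eps_0$, and let $L\to\infty$.
\begin{enumerate}
\item If $\g$ is nilpotent of class $s$, then $K^*(L)\asymp L^s$.
\item If $\g$ is solvable but not nilpotent, and $\n$ has class $s$, then
\[
\log K^*(L)=\Big(\frac s2+o(1)\Big)\frac{\log^2L}{\log\log L}.
\]
\item If $\g$ is not solvable, then for all large $L$,
\[
\frac{\log L}{2\log(\eps^{-1}\log L)}\ \le\ \log\log K^*(L)\ \le\ \frac{4\log L}{\log\eps^{-1}}.
\]
This part holds uniformly over $1/\log L\le\eps\le\eps_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with the upper bounds. All our surrogates grow at most exponentially. The law of $Z$ is invariant under $Z\mapsto e^{\mathrm it}Z$, so the mean value property gives $\E F(x+\sigma Z)=F(x)$. The average in step 2 is therefore within $\beta+\sqrt{S/K}$ of $\Theta(h)$ in expectation. Step 3 at most doubles this distance. Hence \alg\ has risk at most $C(\beta+\sqrt{S/K})$, with $C=2$ when $\Theta=\log$.

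Parts 1 and 2 now follow from Lemmas~\ref{lem:nil} and~\ref{lem:sol}, since $r$ in the latter is arbitrary. For part 3, Lemma~\ref{lem:gen} gives
\[
\log\log K^*\le 3\log 3\cdot\frac{\log L}{\log\eps^{-1}}+\log\log L+O(1).
\]
This suffices because $3\log3<4$ and $\log\eps^{-1}\le\log\log L$.

For the lower bounds, take a hard mask of leak $\eta$ and pad it with zero letters to length $L$. Draw a uniform sign, and draw the $K$ words independently from the mask with this message. They lie in $\cA$ and have a common product. The two possible laws of the data are within total variation distance $\sqrt{K\eta}$, while the two values of $\log h$ are $\eps$ apart. If $K\eta\le1/4$, every estimator has Bayes risk at least $\eps/4$. Thus $K^*>1/(4\eta)$. Lemmas~\ref{lem:masksol} and~\ref{lem:maskgen} supply the required masks.
\end{proof}

\subsection{Construction of Surrogates}

\begin{lemma}\label{lem:nil}
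If $\g$ is nilpotent of class $s$, there is a surrogate for $\Theta=\log$ with $\beta=0$ and $S=O(L^s)$.
\end{lemma}
\begin{proof}
Take $F(x)=x_1\odot\dots\odot x_L$. Distinct monomials in $Z$ are orthogonal, so
\[
\E|F(x+\sigma Z)|^2=\sum_{|\alpha|\le s}(2\sigma^2)^{|\alpha|}\,|\partial^\alpha F(x)|^2/\alpha! .
\]
Each derivative involves at most $s$ letters. Merge each stretch of the remaining letters into one letter, which has norm at most $4\eps$. The derivative is then that of a fixed polynomial in at most $2s+1$ bounded arguments, so it is $O(1)$. There are $O(L^s)$ terms.
\end{proof}

\begin{lemma}\label{lem:sol}
Let $\g$ be solvable with $\n\neq0$ of class $s$. For each fixed integer $r\ge1$ there is a surrogate with $\beta=o(1)$ and $\log S\le\frac s2(1+\frac1r)^2\Lambda+O(\log L)$.
\end{lemma}
\begin{proof}
Constants in this proof may depend on $r$. The variance comes from exponentials of long sums of letters. We split these sums into $r$ scales and allow fewer powers of the longer ones.

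\emph{Coordinates.} Choose a linear complement $\mathfrak v\subset\h$ of $\n$ in $\g$, with projection $\pi:\g\to\mathfrak v$. By (F2), each $g$ is uniquely $e^\nu e^v$ with $\nu\in\n$ and $v\in\mathfrak v$. Let $\Theta(g)=(\nu,v)$. By (F1) applied in $\h$,
\[
e^ve^{v'}=e^{c(v,v')}e^{\pi(v\odot v')}
\]
for a polynomial $c$ with values in $\h\cap\n$. For an interval $I$ of hops, let $(\nu_I,v_I)$ be the coordinates of its product. They are bounded on $\cA$. By (F1) in $\g/\n$, each $v_I$ is a polynomial in $x$ with bounded degree and coefficients.

For a single letter $x$ we have $v=\pi x$. The curve $e^{tx}e^{-tv}$ has left logarithmic derivative $e^{t\ad v}(x-v)\in\n$. Its Magnus series terminates because $\n$ is nilpotent. So the coordinate $\nu(x)$ is entire in $x$, with $|\nu(x)|\le Ce^{C|x|}$.

Decompose $\n_\C=\bigoplus_\lambda\n_\lambda$ into generalized weight spaces of $\h$. For $p\in\h_\C$ and $z\in\C$, let $A_z(p)$ act on $\n_\lambda$ as
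\[
e^{z\lambda(p)}\,e^{\ad p-\lambda(p)} .
\]
The second factor is polynomial in $p$, and $A_1(p)=e^{\ad p}$. Since $[\n_\lambda,\n_\mu]\subset\n_{\lambda+\mu}$, every $A_z(p)$ is an automorphism of $\n_\C$. The weights vanish on $\h\cap[\g,\g]$, so
\begin{equation}\label{eq:lin}
\lambda(v_I)=\sum_{i\in I}\lambda(\pi x_i).
\end{equation}

\emph{A deformed product.} Let $M=\lceil L^{1/r}\rceil$. Pad the word with zeros and arrange its letters in an $M$-ary tree of depth $r$. Consider a block $I$ whose children $J_1,\dots,J_M$ are at depth $j$, and put $p_l=v_{J_1\cup\dots\cup J_{l-1}}$. Starting from $\Phi_{\{i\}}=\nu(x_i)$, define the ordered product
\begin{equation}\label{eq:rec}
\Phi_I=\bigodot_{l=1}^M\Big(A_{z_j}(p_l)\Phi_{J_l}\ \odot\ c(p_l,v_{J_l})\Big).
\end{equation}
We have $e^{p_l}e^{\nu_{J_l}}e^{v_{J_l}}=e^{A_1(p_l)\nu_{J_l}}e^{c(p_l,v_{J_l})}e^{p_{l+1}}$. Hence $\Phi_I=\nu_I$ when $z_j=\dots=z_r=1$. Write the value at the root as $\Phi(z;x)=\sum_{k\in\mathbb Z_{\ge0}^r}\Phi^{(k)}(x)z^k$, and put
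\[
\kappa=\Big(1+\frac1r\Big)\frac{s\log L}{r\log\log L},\qquad
\mathcal K=\{k:\ k_1+\dots+k_j\le j\kappa\ \text{ for all }j\le r\}.
\]
The surrogate is $F=\big(\sum_{k\in\mathcal K}\Phi^{(k)},\ v_{[1,L]}\big)$.

\emph{Bias.} Let $x\in\cA$. Automorphisms distribute over $\odot$. Unrolling $j$ levels of \eqref{eq:rec} therefore writes $\Phi(z_1,\dots,z_j,1,\dots,1;x)$ as a $\odot$-product of $O(M^j)$ terms, each of norm at most $Ce^{C\max|z_i|}$. By (F1), this function is bounded by $CM^{sj}e^{C\max|z_i|}$. Cauchy's estimate on the polydisc of radius $n$ bounds each of its Taylor coefficients of total degree $n$ by $CM^{sj}(C/n)^n$.

Group the indices $k\notin\mathcal K$ by the first $j$ whose constraint fails. In such a group $k_{j+1},\dots,k_r$ are unrestricted. Summing over them gives one of the coefficients just bounded, with $n>j\kappa$. Since $\kappa\log\kappa=(1+1/r+o(1))s\log M$,
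\[
\beta\le\sum_{j=1}^rCM^{sj}\sum_{n>j\kappa}(n+1)^r(C/n)^n=o(1).
\]

\emph{Second moment.} Unroll all $r$ levels and use (F1). This writes each coordinate of $\Phi(z;w)$, for complex $w$, as a sum of $L^{O(1)}$ terms
\[
Q(w)\exp\Big(\sum_j z_j\tau_j(w)\Big).
\]
Here $Q$ is a polynomial of bounded degree with coefficients $L^{O(1)}$, times at most $s$ coordinates of the vectors $\nu(w_i)$. So $\E|Q(x+\sigma Z)|^4\le L^{O(1)}$. Each $\tau_j$ is a sum of at most $s$ forms \eqref{eq:lin}, over intervals of length at most $M^{r-j+1}$. It is linear and bounded on $\cA$. Thus $\tau_j(x+\sigma Z)$ has $q$-th moment norm at most $C(qM^{r-j+1})^{1/2}$.

For $k\in\mathcal K$ of total degree $n\le r\kappa$, H\"older's inequality now gives
\[
\E|\Phi^{(k)}(x+\sigma Z)|^2\le L^{O(1)}(Cn)^nM^{\sum_jk_j(r-j+1)}.
\]
Both $(Cn)^n$ and $|\mathcal K|$ are $L^{O(1)}$, as is the second moment of $v_{[1,L]}$. Finally,
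\[
\sum_jk_j(r-j+1)=\sum_j(k_1+\dots+k_j)\le\kappa\,r(r+1)/2 .
\]
Multiplying by $\log M$ gives the stated bound.
\end{proof}

\begin{lemma}\label{lem:gen}
For every $\g$ and $1/\log L\le\eps\le\eps_0$, there is a matrix-valued polynomial surrogate for $\Theta=\log$ with $\beta\le\eps^2$ and $\log S=O(3^{3\log L/\log\eps^{-1}}\log L)$.
\end{lemma}
\begin{proof}
Consider series $P=\sum_{k\ge1}P_kz^k$ in which $P_k$ is a matrix-valued polynomial in $x$ of degree at most $k$. They form an algebra, with the submultiplicative norms
\[
\|P\|_u=\sum_ke^{uk}\sup_{x\in\cA}|P_k(x)| .
\]
Let $M=\lfloor\eps^{-1/2}/4\rfloor\ge\eps^{-1/3}$. Pad the word and arrange it in an $M$-ary tree of height $r=\lceil\log L/\log M\rceil$. Put $u_j=3^{-j-1}\log\eps^{-1}$. We claim that each block of height $j$ has a series with $\|P\|_{u_j}\le\eps^{1/2}$ whose value at $z=1$ is, on $\cA$, the logarithm of the block's product.

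For a leaf take $x_iz$, of norm at most $4\eps^{2/3}\le\eps^{1/2}$. Given the series $P^1,\dots,P^M$ of children of height $j$, form $Q=\log(e^{P^1}\cdots e^{P^M})$ using power series. As $\sum_l\|P^l\|_{u_j}\le1/4$, we have $\|Q\|_{u_j}\le-\log(2-e^{1/4})\le1$. Also, $Q$ has the correct value at $z=1$.

That value has norm at most $4\eps$, so the low-order coefficients of $Q$ nearly cancel. We collect them into one. With $n=3^{j+1}$, let
\[
P=z^n\sum_{k\le n}Q_k+\sum_{k>n}Q_kz^k .
\]
This respects the degree condition and keeps the value at $z=1$. Since $e^{-u_jn}=\eps$, we have $\sum_{k>n}\sup_\cA|Q_k|\le\eps$, and hence $|\sum_{k\le n}Q_k|\le5\eps$ on $\cA$. Therefore
\[
\|P\|_{u_{j+1}}\le5\eps\cdot\eps^{-1/3}+\eps^{2/3}\le\eps^{1/2},
\]
which proves the claim.

At the root take $F=\sum_{k\le D}P_k$ with $D=2\cdot3^{r+1}$. Then $\beta\le\eps^2$ and $|F|\le1$ on $\cA$. The set $\cA$ contains the ball of radius $\eps/\sqrt L$ about $0$. For complex $w$, restrict $F$ to a real plane containing $\operatorname{Re}w$ and $\operatorname{Im}w$. Bernstein's growth inequality for polynomials, applied in each of the two variables, gives $|F(w)|\le(C+C|w|\sqrt L/\eps)^{2D}$. Gaussian moment bounds then give $\log S=O(D\log(LD/\eps))=O(D\log L)$.
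\end{proof}

\subsection{Construction of Masks}

\begin{lemma}\label{lem:rules}
Leaks obey the following rules.
\begin{enumerate}
\item (Spreading) The mask that writes $e^x$, for $|x|\le1$, as $\ell$ letters equal to $x/\ell$ has leak at most $1/(\sigma^2\ell)$.
\item (Concatenation) Run $n$ channels of leak at most $\eta$ in turn, with fresh randomness. Each input may depend on the message and on the randomness of earlier channels. The joint output has leak at most $4n^2\eta$.
\item (Sharing) Encode the message as a random pair $(T_1,T_2)$ whose two marginal laws do not depend on the message. Send $T_1,T_2$ through independent channels of leaks $\eta_1,\eta_2$. The joint output has leak at most $16\eta_1\eta_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Gaussians of covariance $\sigma^2I$ and means $m,m'$ satisfy $H^2\le|m-m'|^2/(4\sigma^2)$.

2. Replace the inputs by fixed ones, starting from the last. Each replacement moves the joint law by at most $\sqrt\eta$ in $H$. The final law does not depend on the message.

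3. We first show that a channel $Q$ of leak $\eta$ satisfies
\begin{equation}\label{eq:sdpi}
H^2(\mu Q,\mu'Q)\le4\eta H^2(\mu,\mu').
\end{equation}
Bounds of this kind are known \cite{op}. Let
\[
\Delta(P,P')=\int\frac{(dP-dP')^2}{dP+dP'}=\sup_f\frac{(Pf-P'f)^2}{Pf^2+P'f^2},
\]
so that $H^2\le\Delta\le2H^2$. For bounded $f$, the function $u(t)=Q_tf$ satisfies $(u(t)-u(t'))^2\le2\eta(Q_tf^2+Q_{t'}f^2)$. Its variance under $(\mu+\mu')/2$ is therefore at most $\eta(\mu Qf^2+\mu'Qf^2)$. Also $(\mu u-\mu'u)^2$ is at most $2\Delta(\mu,\mu')$ times this variance. Hence $\Delta(\mu Q,\mu'Q)\le2\eta\Delta(\mu,\mu')$, which gives \eqref{eq:sdpi}.

Now fix a message and call the outputs $O_1,O_2$. By convexity, the channel $T_1\to T_2\to O_2$ has leak at most $\eta_2$. So
\begin{align*}
H^2\big(\law(O_1,O_2),\law O_1\otimes\law O_2\big)
&=\E H^2\big(\law(O_2|O_1),\law O_2\big)\\
&\le4\eta_2\,\E H^2\big(\law(T_1|O_1),\law T_1\big)\\
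&=4\eta_2\,\E H^2\big(\law(O_1|T_1),\law O_1\big)\le4\eta_1\eta_2 .
\end{align*}
The product law does not depend on the message, so the triangle inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:masksol}
If $\g$ is nilpotent of class $s$, there is a hard mask of leak $O(L^{-s})$. If $\g$ is solvable and $\n\ne0$ has class $s$, there is a hard mask of leak at most $\exp(-(s/2-o(1))\Lambda)$.
\end{lemma}
\begin{proof}
In the nilpotent case put $V=\g$. Otherwise take $X$ and $V$ from (F2). In both cases $V$ generates a nilpotent algebra of class $s$.

\emph{Raising a leak to the power $s$.} Let $b$ be at most a small multiple of $\eps$. Suppose a mask $\cM$ has messages $y\in V$ with $|y|\le1$, product $e^{by}$, radius at most $\eps/4$, length $\ell$ and leak $\eta$. Fix $y_1,\dots,y_s\in V$ of norm at most $1$ with $U_0=[y_1,[y_2,\dots,y_s]]\ne0$. Let $n=\lceil\eps/(2b^s|U_0|)\rceil$, and then shrink $y_1$ so that $nb^s|U_0|=\eps/2$.

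Given a message $t=\pm1$, draw signs $t_1,\dots,t_s$ uniformly subject to $t_1\cdots t_s=t$. By (F1), the nested commutator of the elements $e^{bt_iy_i}$ is exactly $\exp(tb^sU_0)$. Repeat this commutator $n$ times, and realize each factor by an independent run of $\cM$. The result has the product required of a hard mask, radius at most $\eps/2+Cb+\eps/4\le\eps$, and length $O(n\ell)$. By concatenation, the factors carrying $t_i$ have leak $O(n^2\eta)$. Apply the sharing rule to $(t_1,\,t_2\cdots t_s)$ and use induction on $s$. The total leak is $O((n^2\eta)^s)$.

In the nilpotent case take $b$ constant, and let $\cM$ spread $e^{by}$ over a small constant times $L$ letters. This gives leak $O(L^{-s})$.

\emph{The solvable case.} Let $k$ be large and put $a=b=c\eps/k$ for a small constant $c$. We build masks $\cM_0,\dots,\cM_k$ with product $e^{by}$. Write $\ell_j,R_j,\eta_j$ for their lengths, radii and leaks. The mask $\cM_0$ is the single letter $by$, so $\ell_0=1$, $R_0\le b$ and $\eta_0\le2$.

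To build $\cM_{j+1}$, factor $e^{by}$ by Lemma~\ref{lem:split} into $m\asymp k$ factors. Realize each covered factor by an independent run of $\cM_j$. Spread each open factor over $\ell_j$ letters. Within a piece, the open factors have leak $O(m^2/\ell_j)$ about $\omega$, and the covered factors have leak at most $4m^2\eta_j$ about $\omega'$. Apply the sharing rule to each piece, and then concatenate the $O(1)$ pieces. We obtain
\[
\ell_{j+1}=m\ell_j,\qquad R_{j+1}\le R_j+C(a+b),\qquad \eta_{j+1}\le Cm^4\eta_j/\ell_j .
\]
So $\ell_k=m^k$, $R_k\le\eps/4$ for small $c$, and $\eta_k\le2(Cm^4)^km^{-k(k-1)/2}$.

Use $\cM=\cM_k$ in the first step, where now $n=O(k^s)$. Choose the largest $k$ for which the total length $O(k^sm^k)$ is at most $L$. Then $k\sim\log L/\log\log L$. The leak is at most $\exp(-(s/2-o(1))k^2\log k)$, and $k^2\log k\sim\Lambda$.
\end{proof}

\begin{lemma}\label{lem:split}
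Let $X,V$ be as in (F2), with $\n\neq0$. For all small $a>0$, all $0<b\le1$ and all $y\in V$ with $|y|\le1$, there is an exact random factorization of $e^{by}$ with the following properties.
\begin{enumerate}
\item It has $m\asymp1/a$ factors, in a pattern that depends only on $a$. Each factor is \emph{open}, of the form $e^{\alpha X}$ with $|\alpha|\le Ca$, or \emph{covered}, of the form $e^{bt}$ with $t\in V$ and $|t|\le1$.
\item Every partial product has $\rho\le C(a+b)$.
\item The factors form $O(1)$ consecutive pieces. In a piece, the open factors are fixed functions of an angle $\omega$, and the covered factors are fixed functions of $\omega'=\omega+\varphi$. Here $\omega$ is fresh and uniform, and $\varphi$ is determined by $y$ and the earlier pieces.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s$ be the class of $\n$ and let $\f$ be the free nilpotent algebra of class $s$ on $V$. The map $A=\ad X|_V$ extends to a derivation of $\f$. The assignment $X\mapsto X$, $t\mapsto bt$ for $t\in V$, defines a homomorphism $\f\rtimes\R X\to\g$ whose norm on $\f$ is at most $Cb$. It therefore suffices to factor $e^y$, with $b=1$, in the simply connected group of $\f\rtimes\R X$, using only partial products $e^fe^{\alpha X}$ with $|f|\le C$ and $|\alpha|\le Ca$.

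Let $q$ be the dimension of the algebra $\R[A]$, which contains $A^{-1}$. The map
\[
\R^q\ni\alpha\ \longmapsto\ \sum_{l=1}^q(e^{\alpha_lA}-I)A^{l-2}\in\R[A]
\]
has the invertible derivative $\alpha\mapsto\sum_l\alpha_lA^{l-1}$ at $0$. So for small real $u$ it takes the value $uI$ at some $\alpha(u)=O(u)$. For bounded $t\in V$ put
\[
\gamma(u,t)=\prod_{l=1}^q\big[e^{\alpha_l(u)X},\,e^{A^{l-2}t}\big].
\]
Since $[e^{\alpha X},e^t]=\exp(e^{\alpha A}t)\exp(-t)$, the logarithm of $\gamma(u,t)$ lies in $\f$, has norm $O(u)$, and equals $ut$ modulo $\f^2$.

Fix a basis $(\mathbf e_i)$ of $V$ so short that all $\mathbf e_i$ and $A^{l-2}\mathbf e_i$ have norm at most $1$. Let $B\ge1$ be a constant and let $|\mu|\le B$. Put $N=\lceil B/a\rceil$ and choose $\varphi$ with $Na\cos\varphi=\mu$. With $\omega'=\omega+\varphi$, define
\[
w=\Big(\gamma(a\cos\omega,\ \cos\omega'\,\mathbf e_i)\ \gamma(a\sin\omega,\ \sin\omega'\,\mathbf e_i)\Big)^N .
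\]
Modulo $\f^2$, we have $\log w=Na\cos(\omega'-\omega)\mathbf e_i=\mu\mathbf e_i$. The repeated element has logarithm $O(a)$, so all partial products of $w$ have the required form.

A \emph{piece} of order $j$ is the commutator $[e^{\mathbf e_{i_1}},[\dots,[e^{\mathbf e_{i_{j-1}}},w]]]$. All copies of $w$ in it use the same $\omega$, and $w^{-1}$ is written by reversing and inverting the factors of $w$. By (F1), the logarithm of the piece is $\mu[\mathbf e_{i_1},[\dots,[\mathbf e_{i_{j-1}},\mathbf e_i]]]$ modulo $\f^{j+1}$.

We now proceed in stages $j=1,\dots,s$, starting from $g=1$. Before stage $j$, the product $g$ built so far has $\log(g^{-1}e^y)$ in a fixed bounded subset of $\f^j$. Modulo $\f^{j+1}$, expand this vector in nested brackets of $j$ basis vectors, with coefficients bounded by a constant $B_j\ge1$. Append one piece for each bracket, using $B=B_j$. This restores the condition for $j+1$. After stage $s$ we have $g=e^y$.
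\end{proof}

\begin{lemma}\label{lem:maskgen}
Let $\g$ be non-solvable, let $1/\log L\le\eps\le\eps_0$, and put $k=\lfloor0.9\log L/\log(\eps^{-1}\log L)\rfloor$. For large $L$ there is a hard mask of leak $O(k^2)\exp(-2^k)$.
\end{lemma}
\begin{proof}
Here both shares can be hidden recursively. Take unit vectors $X_1,X_2,X_3$ as in (F3). For signs $t_1,t_2$, the map
\begin{equation}\label{eq:aut}
(X_1,X_2,X_3)\mapsto(t_1X_1,\ t_2X_2,\ t_1t_2X_3)
\end{equation}
is an automorphism of their span. We derive identities in the simply connected group of this span and map them to $G$.

We have $\log[e^{\alpha X_1},e^{\alpha'X_2}]=\alpha\alpha'\Psi(\alpha,\alpha')$, where $\Psi$ is analytic near $0$ and $\Psi(0,0)=[X_1,X_2]$. Hence
\[
u\ \longmapsto\ e^{u_1X_1}e^{u_2X_2}\big[e^{\operatorname{sgn}(u_3)\sqrt{|u_3|}X_1},\,e^{\sqrt{|u_3|}X_2}\big]
\]
is $C^1$ with invertible derivative at $0$. So for small $\tau$, the element $e^{\tau X_3}$ is exactly a product of six factors, alternately along $X_1$ and $X_2$, with exponents of norm at most $C\sqrt{|\tau|}$. The same holds after permuting the indices.

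Put $a=\eps/(16k)$ and $m=\lceil C^2/a\rceil$. For each $i$ and each fixed $|\alpha|\le a$, we build masks of level $j=0,\dots,k$ with message $t=\pm1$ and product $e^{t\alpha X_i}$. Let $\ell_j$ be their common length, and let $R_j,\eta_j$ be the suprema of their radii and leaks. At level $0$ we spread over $\ell_0$ letters.

At level $j+1$, say for $i=3$, repeat the six-factor word for $e^{\alpha X_3/m}$ exactly $m$ times. All its exponents have norm at most $a$. Draw a uniform sign $t_1$, put $t_2=tt_1$, and apply \eqref{eq:aut}. The product becomes $e^{t\alpha X_3}$. The $3m$ factors along $X_1$ depend only on $t_1$, and the $3m$ factors along $X_2$ depend only on $t_2$. Realize each by an independent mask of level $j$. By Lemma~\ref{lem:rules},
\[
\ell_{j+1}=6m\ell_j,\qquad R_{j+1}\le R_j+7a,\qquad \eta_{j+1}\le16(36m^2\eta_j)^2=(12m)^4\eta_j^2 .
\]
Choose $\ell_0=O(m^4)$ so that $(12m)^4\eta_0\le1/e$. Then $\eta_k\le\exp(-2^k)$ and $R_k\le8ka=\eps/2$.

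Finally, concatenate $8k$ masks of level $k$ for $e^{taX_1}$. The product is $e^{t\eps X_1/2}$, the radius is at most $\eps$, and the leak is $O(k^2)\exp(-2^k)$. Since $k=o(\log L)$, for large $L$ the length is at most
\[
(C'k/\eps)^{k+5}\le(\eps^{-1}\log L)^{k+5}\le L .\qedhere
\]
\end{proof}

\section{Results for Sensor Families}\label{sec:families}

\mypar{Common Transfer Models} Table~\ref{tab} applies Theorem~\ref{thm:main} to sensors with one or two electrodes. One-way cross-talk adds a multiple of the auxiliary potential to the working potential. Together with offsets it generates the Heisenberg algebra, which has class $2$. This algebra is $\g$ in the second row and $\n$ in the fourth. The third and fifth rows are the families used in \cite{respire} for the 1D adapter and for sensor-to-sensor transfer.

\begin{table}[h]
\centering
\caption{Routes needed to carry a calibration over $L$ hops, at a fixed tolerance}\label{tab}
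\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Transfer maps}&\textbf{Algebra}&$K^*(L)$\\
\midrule
Offsets only, or gains only&abelian&$\asymp L$\\
Offsets and one-way cross-talk&nilpotent, $s=2$&$\asymp L^2$\\
Gain and offset&solvable, $s=1$&$\exp((\frac12+o(1))\Lambda)$\\
Gains, offsets and one-way cross-talk&solvable, $s=2$&$\exp((1+o(1))\Lambda)$\\
All 2D-to-2D linear maps&non-solvable&$\ge\exp(L^{c/\log\log L})$\\
\bottomrule
\end{tabular}
\end{table}

\mypar{Range of a Calibration} Inverting these rates gives the number of hops that $K$ routes can support. It is of order $K$ for offsets and $\exp(\sqrt{(1+o(1))\log K\log\log K})$ for gain and offset. For 2D-to-2D maps it is at most $(\log K)^{O(\log\log\log K)}$.

\mypar{Other Networks} \alg\ needs only independent noise on different routes. Its guarantees therefore hold in every network with $K$ edge-disjoint routes of at most $L$ hops from source to target. Parallel routes are the hardest such network, since shared sensors only restrict the unknowns. Conversely, take any non-nilpotent $\g$, any $p$, and $K=L^p$ parallel routes. The effective resistance is $\sigma^2L^{1-p}$, yet the minimax error is at least $\eps/4$ for large $L$.

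\mypar{Other Noise Models} The lower bounds use the noise law only through the spreading rule. They hold whenever the data of the hops are independent, with laws $P_{x_i}$ satisfying $H(P_x,P_{x'})\le C|x-x'|$. In particular, they hold if each hop supplies a fixed number of raw readings from both sensors, with Gaussian noise and an arbitrary unknown ambient signal. To see this, choose the signal on hop $i$ so that the noiseless readings of sensor $i$ are fixed vectors. Those of sensor $i-1$ are then $e^{x_i}$ times these vectors.

\section{Conclusion}

This paper showed that the cost of passing a calibration through a network is set by the algebra of the transfer maps. The effective-resistance prediction is right for commuting maps. On parallel routes it is off by a polynomial factor for other nilpotent groups, by a quasi-polynomial factor for other solvable groups, and by more than that for all remaining groups. The results are asymptotic and worst-case over the intermediate sensors, and they were not tested on field data.

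Two questions remain open. For non-solvable algebras at a fixed tolerance, we do not know whether $\log K^*$ is $L^{o(1)}$ or a small power of $L$. It would also be useful to find the minimax error of each individual network, where links between routes can weaken the masks constructed here.

\end{document}
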